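# Accuracy bounds for ensembles from the joint behavior of t members

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouckaert showed that a voting ensemble with $m$ classes and mean member accuracy $\bar A$ has accuracy between $2\bar A-1$ and $m\bar A$. We ask how much this interval narrows when the joint distribution of the class and any $t$ of the $k$ members is known exactly.

For plurality voting with weights within a factor two of each other, these statistics determine the accuracy up to $O((k/t)^4\bar A)$. If $m\ge3$, $k\ge Cm\log m$ and $t\le ck$, the better of this bound and Bouckaert's is optimal up to a constant factor, for every $\bar A$. We also consider ensembles whose class is uniform and independent of the votes of any $t$ members. With arbitrary weights, their plurality vote has accuracy $O(\min\{1,(k/t)^2/m\})$, which is optimal in the same range. With equal weights our constructions lose logarithmic factors. For probability averaging, neither improvement holds, even at $t=k-1$.

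## 1 Introduction

Bouckaert [3] proved that the accuracy $A$ of an ensemble with $m$ classes satisfies

$$\max\{0,2\bar A-1\}\le A\le\min\{1,m\bar A\},\tag{1}$$

where $\bar A$ is the weighted mean accuracy of its $k$ members. The bounds are essentially attained, and they are the same for uniform, weighted and probabilistic voting. They are also wide: for $1/m\le\bar A\le1/2$ they say nothing. Related limits for majority voting are in [5].

Later bounds use statistics of pairs of members [6, 9]. Liu [7] gives sharp second-order bounds for conditionally independent binary votes. Other bounds assume a property of the whole vote [16]. We study the limit of the first approach: what can be deduced from all statistics of $t$ members at a time?

Bogdanov, Ishai, Viola and Williamson [2] showed that such questions are dual to uniform polynomial approximation. With Paturi's theorem [12], this shows that binary majority requires $t$ proportional to $k$. For many classes, the closest results concern the degree needed to detect a label that occurs $j$ times in a list of length $k$. It is $\tilde\Omega(k^{3/4-1/(4j)})$ for fixed $j$, and $\tilde O(k^{3/4})$ for polylogarithmic $j$ [4, 8, 14]. Belovs [1] settled the quantum query complexity for fixed $j$. An ensemble, however, has weights and arbitrarily many votes per class.

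We prove the following for $m\ge3$. The optimality claims assume $k\ge Cm\log m$ and $t\le ck$.

- For plurality voting with weights within a factor two, the worst-case uncertainty in $A$ has order $\min\{m\bar A,\,1-\bar A,\,(k/t)^4\bar A\}$. For $t\le c_\epsilon k/m^{1/4}$ and $k\ge C_\epsilon m\log m$, a fraction $1-\epsilon$ of the interval (1) can remain possible.
- If the class is uniform and no $t$ members carry any information about it, the largest possible ratio $A/\bar A$ under weighted plurality voting has order $\min\{m,(k/t)^2\}$.
- For probabilistic voting, (1) cannot be improved in the worst case, in either setting, even when $t=k-1$.

Section 2 fixes terminology. Section 3 gives bounds and matching constructions for the different voting schemes. Section 4 treats uninformative members, and Section 5 lists what remains open.

## 2 Terms and definitions

The *class* $y$ takes values in a set $Y$ of size $m\ge3$. There are $k\ge2$ *members*, with positive weights $w_i$ summing to one. In constructions we leave the weights unnormalized. Weights are *uniform* if they are equal, and *balanced* if the largest is at most twice the smallest.

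Following [3], plurality voting is called *democratic voting*. Member $i$ casts a vote $v_i\in Y$, and the class with the greatest total weight wins. Ties are resolved by an independent, uniformly random order of $Y$. A class *beats* another if it has more weight, or has equal weight and comes earlier. We write $N_j$ for the number of votes for $j$, and $N_B=\sum_{j\in B}N_j$. The *accuracy* $A$ is the probability that $y$ wins, and $\bar A=\sum_iw_i\Pr(v_i=y)$.

In *probabilistic voting*, $v_i$ is a probability vector, the largest entry of $\sum_iw_iv_i$ wins, and $\bar A=\sum_iw_iE[v_i(y)]$.

We identify an *ensemble* with its weights and the law of $(y,v)$. Every such law comes from classifiers, since $v$ can be taken as the attribute vector. At $\bar A=a$, the interval (1) has length

$$\Delta(a)=\min\{ma,\,1,\,2-2a\}.$$

Let $1\le t\le k$. The *statistics of order $t$* are the laws of $(y,(v_i)_{i\in I})$ for $|I|=t$. Two ensembles are *$t$-equivalent* if they have the same weights and the same statistics of order $t$. They then have the same $\bar A$.

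A function on a finite product set has *degree* at most $t$ if it is a sum of functions of at most $t$ coordinates each. We write $\|P\|$ for the maximum of $|P|$. For a signed measure $\mu$, put $\|\mu\|=\sum_x|\mu(x)|$ and $\mu(P)=\sum_x\mu(x)P(x)$. The indicator function is $I(\cdot)$, and $c,C$ are positive constants that may change between statements.

We use the inequalities of Chebyshev, Bernstein and the Markov brothers [13]. Let $q$ be a real polynomial of degree at most $d$.

- **(M1)** If $|q|\le1$ on $[0,1]$, then $|q'|\le2d^2$ there. The coefficient of $z^n$ has absolute value at most $(2d)^{2n}/(2n)!$, which is at most $(ed/n)^{2n}$ for $n\ge1$.
- **(M2)** If $|q|\le1$ on $[-1,1]$, then $|q'(z)|\le d/\sqrt{1-z^2}$ for $|z|<1$, and $|q|\le4^d$ on $[-2,2]$. The coefficient of $z^n$ has absolute value at most $d^n/n!$, and that of $z^d$ at most $2^d$.

## 3 Bounds from statistics of order t

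We first bound the accuracy under balanced democratic voting and construct ensembles that match the bound. We then allow arbitrary weights and probabilistic votes.

### 3.1 Balanced democratic voting: the bound

The Fejér polynomial $\kappa_n$, of degree $n-1$, is defined by $\kappa_n(\sin^2\phi)=\sin^2(n\phi)/(n\sin\phi)^2$. It maps $[0,1]$ into $[0,1]$, and $\kappa_n(0)=1$. The definition, and (M1) applied to $2\kappa_n-1$, give

$$1-n^2z\le\kappa_n(z)\le\frac1{n^2z}\qquad(0<z\le1).\tag{2}$$

The first lemma is a version of known approximations to functions supported on sparse inputs [14, 17]. We prove it because we need the error to vanish when $N_y=0$.

**LEMMA 3.1** *Let $y\in B\subseteq Y$ and let $L$ be an integer with $1\le L\le k$. Suppose $g:(B\cup\{*\})^k\to\{0,1\}$ vanishes unless $N_y\ge1$ and $N_B\le L$. Regard $g$ as a function on $Y^k$ by reading votes outside $B$ as the blank $*$. Then some $P$ of degree at most $160\sqrt{kL}$ satisfies*
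$$|P-g|\le e^{-96L}I(N_y\ge1).$$

**Proof:** Put $J=100L$. If $k\le J$, take $P=g$. Otherwise, let $v^S$ be $v$ with the votes outside $S$ blanked, and define

$$\tilde g(v)=\sum_{|S|\le L}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}g(v^{S'}).$$

This has degree at most $L$ and vanishes when $N_y=0$. The inner sum is zero if $S$ contains a blank position. Writing $N=N_B$, we therefore have $\tilde g=g$ for $N\le L$ by Möbius inversion, and $|\tilde g|\le(2eN/L)^L$ for $N>L$.

Let $n=\lfloor\sqrt{k/(2L)}\rfloor$, so that $k/(3L)\le n^2\le k/(2L)$. Let $\Lambda_0,\dots,\Lambda_J$ be the Lagrange basis for the nodes $0,\dots,J$, and put

$$\psi(N)=\sum_{s=0}^L\Lambda_s(N)\left(\frac{\kappa_n(N/k)}{\kappa_n(s/k)}\right)^{2J}.$$

Then $\psi=1$ on $\{0,\dots,L\}$ and $\psi=0$ on $\{L+1,\dots,J\}$. So $P=\tilde g\,\psi(N)$ equals $g$ when $N\le J$.

For $N>J$, each ratio in $\psi$ is at most $6L/N$ by (2), and $\sum_s|\Lambda_s(N)|\le(2N)^J/J!\le(2eN/J)^J$. Hence

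$$|P|\le\left(\frac{2eN}L\right)^L\left(\frac{2eN}J\right)^J\left(\frac{6L}N\right)^{2J}\le(12e)^L\left(\frac{12e}{100}\right)^J\le e^{-96L}.$$

The degree is at most $L+J+2Jn\le160\sqrt{kL}$. □

The next proof adapts Sherstov's method for surjectivity [14], which expands an outer polynomial into conjunctions and approximates each one. Here the classes to be tested are sampled through their voters, and the outer degree depends on $N_y$.

**LEMMA 3.2** *Fix balanced weights, a tie order, a class $y$ and an integer $1\le L\le k$. Some $P_y$ of degree at most $161\sqrt{kL}$ satisfies*
$$|P_y-I(y\text{ wins})|\le19kN_y/L^2\quad\text{on }Y^k.$$

**Proof:** Let $\theta$ be the fraction of members voting for a class that beats $y$. If $y$ wins then $\theta=0$. Otherwise $\theta\ge N_y/(2k)$, since the weights are balanced.

For $1\le N\le L$, let $n(N)$ be the largest integer $n$ with $(2n-1)N\le L$. Then $L/(3N)\le n(N)\le L$. Define

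$$F=\sum_{N=1}^LI(N_y=N)\,\kappa_{n(N)}(\theta).$$

We have $|F-I(y\text{ wins})|\le18kN_y/L^2$. For $1\le N_y\le L$ this follows from (2). For $N_y=0$ both terms vanish, and for $N_y>L$ we have $F=0$ and the right side exceeds one.

Expand $\kappa_{n(N)}(\theta)$ in powers $(1-\theta)^j$ with $j<n(N)$. By (M1), the absolute values of the coefficients sum to at most $e^{2L}$. The function $I(N_y=N)(1-\theta)^j$ is the average, over all $j$-tuples of members $i_1,\dots,i_j$, of

$$I(N_y=N\text{ and none of }v_{i_1},\dots,v_{i_j}\text{ beats }y).\tag{3}$$

For given values of these $j$ votes, let $B$ consist of those values and $y$. A class that does not beat $y$ has at most $2N_y$ votes. Thus the event "$N_y=N$ and no class of $B$ beats $y$" implies $N_B\le(2j+1)N\le L$, and Lemma 3.1 applies to it.

Multiply the resulting polynomial by the indicator of the given values, and sum over the values. This approximates (3) with the same error, in degree at most $j+160\sqrt{kL}\le161\sqrt{kL}$. Substituting into $F$ gives $P_y$. The additional error is at most $Le^{2L}e^{-96L}I(N_y\ge1)\le kN_y/L^2$. □

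**THEOREM 1** *Under balanced democratic voting there is a number $\hat A$, determined by the weights and the statistics of order $t$, such that*
$$|A-\hat A|\le C(k/t)^4\bar A.$$
*The constant $C$ is absolute.*

**Proof:** Each weight is at least $1/(2k)$, so $EN_y\le2k\bar A$. Put $L=\lfloor t^2/(161^2k)\rfloor$.

If $L\ge1$, let $\hat A$ be the expectation of $P_y(v)$ over $(y,v)$ and the tie order. Since $P_y$ has degree at most $t$, the statistics determine $\hat A$. Lemma 3.2 gives $|A-\hat A|\le38(k/L)^2\bar A$.

If $L=0$, then $k\le161^2(k/t)^2$. As $A\le EN_y\le2k\bar A$, we may take $\hat A=0$. □

### 3.2 Balanced democratic voting: matching ensembles

Fix $0<\epsilon\le1/8$. In the constructions, constants may depend on $\epsilon$ but on nothing else. The first lemma turns approximate agreement into exact agreement. It is a form of the duality used in [2].

**LEMMA 3.3** *Let $\mu_0,\dots,\mu_r$ be laws on a finite product set. Suppose $|\mu_j(P)-\mu_0(P)|\le\delta\|P\|$ for all $j$ and all $P$ of degree at most $t$. Then there are laws $\mu_j^*\ge\mu_j/(1+r\delta)$ on that set which all have the same marginals on any $t$ coordinates.*

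**Proof:** By the Hahn–Banach theorem, $\mu_j-\mu_0$ agrees on these functions with a signed measure $\eta_j$ of norm at most $\delta$. Take $\eta_0=0$. Each $\eta_j$ has total mass zero, so we can put

$$\mu_j^*=\frac{\mu_j-\eta_j+\sum_i|\eta_i|}{1+\sum_i\|\eta_i\|}.\qquad\square$$

The next lemma adjusts the mean accuracy.

**LEMMA 3.4** *Let $0<a<1$, and let $\alpha$ be the point of $[1/m,1/2-\epsilon]$ nearest to $a$. Suppose two $t$-equivalent ensembles have mean accuracy $a_0$ with $|a_0-\alpha|\le2\epsilon\alpha$, and their accuracies differ by at least $1-7\epsilon$. Then there are two $t$-equivalent ensembles with the same weights and mean accuracy $a$ whose accuracies differ by at least $(1-11\epsilon)\Delta(a)$.*

**Proof:** Use the given ensembles with probability $\lambda=\min\{a/a_0,(1-a)/(1-a_0)\}$. Otherwise let the members be unanimous, and wrong if $a\le a_0$, right if $a>a_0$. The mean accuracy is then $a$. By the choice of $\alpha$,

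$$\frac a\alpha\ge\min\{ma,1\},\qquad\frac{1-a}{1-\alpha}\ge\frac{\min\{1,2-2a\}}{1+2\epsilon}.$$

Also $a_0\le(1+2\epsilon)\alpha$ and $1-a_0\le(1+2\epsilon)(1-\alpha)$. Hence $\lambda\ge(1-4\epsilon)\Delta(a)$. □

We now describe the votes for a single rival of the true class. A *seed* consists of positive integers $G,\ell,D$, weights $u_1,\dots,u_G\in[1-\epsilon,1]$, and laws $\nu_0,\nu_1$ on $\{0,\dots,2\ell\}^G$. The laws must agree on all polynomials of total degree at most $D$. With $\sigma(x)=\sum_gu_g(x_g-\ell)$, they must also satisfy

$$\nu_0(\sigma\ge0)\le\epsilon/m,\qquad\nu_1(\sigma\le0)\le\epsilon.\tag{4}$$

We treat uniform and non-uniform weights together. Put $\tau=\log m$ in the uniform case and $\tau=1$ in the non-uniform case.

**LEMMA 3.5** *For every integer $S\ge C\tau\log m$ there is a seed with*
$$G\ell=S,\qquad D\ge cS/\tau,\qquad D\ge c(G+\log m).$$
*In the uniform case all its weights equal one.*

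**Proof:** *Non-uniform case.* We use Sherstov's theorem [15, Theorem 1.1]. For an absolute $c_0>0$ and all large $n$, there is a halfspace $h(z)=\operatorname{sgn}(\lambda_0+\sum_i\lambda_iz_i)$ from $\{-1,1\}^n$ to $\{-1,1\}$ whose uniform distance from the polynomials of degree at most $c_0n$ is at least $1-2^{-c_0n}$.

By duality, some signed measure $\omega$ of norm 2 annihilates these polynomials and has $\omega(h)\ge2-2^{1-c_0n}$. Its positive and negative parts are laws, and

$$\omega^+(h=-1)+\omega^-(h=1)\le2^{-c_0n}.$$

Take $\ell=1$, $G=S$ and $n=\lfloor S/2\rfloor-1$. Scale so that all $|\lambda_i|\le\epsilon/2$, and put $z_0=1$. For each $i=0,\dots,n$ use two coordinates, with values $1\pm z_i$ and respective weights $1-\epsilon/2\pm\lambda_i$. Any leftover coordinate has value and weight one. Then $\sigma$ has sign $h(z)$. The images of $\omega^-$ and $\omega^+$ form a seed with $D=\lfloor c_0n\rfloor$.

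*Uniform case.* Take $G=1$ and $\ell=S$, and shift the range to $\{-\ell,\dots,\ell\}$. Put

$$n=\lceil\log_2(64m/\epsilon)\rceil,\qquad H=\lceil64n^2/\epsilon\rceil,\qquad D=\lfloor\ell n/(17H)\rfloor.$$

For $C$ large we have $\ell\ge17H$. Thus $n\le D\le\ell/17$, and the stated bounds on $D$ hold.

Let $p$ have degree at most $D$. Let $M$ be the maximum of $|p|$ over the integers of the range, and $M_-$ its maximum over the negative ones. We claim

$$|p(1)-p(-1)|\le\frac\epsilon4M_-+\frac\epsilon{4m}M.\tag{5}$$

To pass from integers to reals, we use a weight that moves the maximum into the interior, as in [10]. Put $q(x)=p(x)(1-x^2/\ell^2)^D$, and let $K$ be the maximum of $|q|$ on the real interval $[-\ell,\ell]$. On $[-\ell/2,\ell/2]$ we have $|p|\le(4/3)^DK$, so $|p|\le(16/3)^DK$ on $[-\ell,\ell]$ by (M2). Hence $K$ is attained where $1-x^2/\ell^2\ge3/16$. On that interval, (M2) gives $|q'|\le7DK/\ell\le K/2$. Rounding a maximizer towards zero shows $K\le2M$.

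Let $\tilde q$ be the Taylor polynomial of $q$ at zero of degree $n$. For $|x|\le H$, (M2) gives

$$|q(x)-\tilde q(x)|\le2M\sum_{j>n}\frac{(3DH/\ell)^j}{j!}\le2^{1-n}M.$$

So $|\tilde q|\le M':=M_-+2^{1-n}M$ at the integers of $[-H,-1]$. Let $K'$ be the maximum of $|\tilde q|$ on $[-H,1]$. By (M1), $|\tilde q'|\le\epsilon K'/32$ there. Every point of this interval is within 2 of one of those integers, so $K'\le2M'$. Therefore $|\tilde q(1)-\tilde q(-1)|\le\epsilon M'/8$. Since $(1-\ell^{-2})^D\ge1/2$, we get

$$|p(1)-p(-1)|\le\epsilon M'/4+2^{3-n}M,$$

which implies (5).

By (5) and the Hahn–Banach theorem, $p(1)-p(-1)=\zeta(p)+\eta(p)$ for all such $p$, where $\zeta$ is supported on the negative integers, $\|\zeta\|\le\epsilon/4$ and $\|\eta\|\le\epsilon/(4m)$. With $\delta_x$ the point mass at $x$, the measure $\omega=\delta_1-\delta_{-1}-\zeta-\eta$ annihilates degree $D$. Its positive and negative parts have equal mass, at least $1/2$. Moreover, $\omega^-(x\ge0)\le\|\eta\|$ and $\omega^+(x\le0)\le\|\zeta\|+\|\eta\|$. Normalizing these parts gives (4). □

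**The construction.** Assume $k\ge C\tau m\log m$ and $1/m\le\alpha\le1/2-\epsilon$. Put

$$r=\lfloor(1-2\epsilon)/\alpha\rfloor-1,\qquad b=\lceil\alpha k\rceil+1,\qquad S=\lfloor\epsilon k/(5r)\rfloor.$$

Then $1\le r\le m-2$ and $r\ge(r+2)/3\ge1/(4\alpha)$. Take a seed for this $S$. Besides class 0 there are $r$ *rivals* $1,\dots,r$, and the other classes are *spare*. The members are as follows.

- For each of the classes $0,\dots,r$, there are $b$ members of weight one that always vote for it.
- For each $g$, there are $\ell$ members of weight $u_g$ that always vote for class 0.
- For each $g$, there is a *pool* of $4r\ell$ members of weight $u_g$.
- All remaining members have weight one.

The first three items use at most $(1-2\epsilon)k+2m+\epsilon k\le k$ members. Give the pool members and the remaining members *default* votes, spread as evenly as possible over the spare classes. Since $m(b-1)\ge k$, no spare class gets more than $b-1$ of them.

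Let $\Omega$ be the product set in which each pool member casts its default vote or votes for a rival, and all other votes are fixed. On $\Omega$, a spare class never wins. Class 0 receives a constant share $a_0$ of the weight, where

$$\alpha\le a_0\le\frac{\alpha k+2+S}{(1-\epsilon^2)k}\le\frac\alpha{1-\epsilon}\le(1+2\epsilon)\alpha.\tag{6}$$

Given $x^1,\dots,x^r\in\{0,\dots,2\ell\}^G$, choose in each pool $g$ uniformly random disjoint sets of sizes $x^1_g,\dots,x^r_g$. These sets vote for the respective rivals, and the rest of the pool votes by default. Rival $j$ then leads class 0 by exactly $\sigma(x^j)$.

Let $\mu_0$ be the law of the votes when the $x^j$ are drawn independently from $\nu_0$. Let $\mu_j$ be the same, except that $x^j$ is drawn from $\nu_1$. By (4),

$$\mu_0(0\text{ wins strictly})\ge1-\epsilon,\qquad\mu_j(j\text{ wins strictly})\ge1-2\epsilon.\tag{7}$$

Hiding one large count among many, with false positives of order $1/m$, follows [4, 8]. Those papers build a dual polynomial and then correct it to respect the total number of votes. We use a direct estimate, which loses no logarithm.

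For a function $P$ on $\Omega$ and a set $T$ of rivals, let $d_T(P)$ be the integral of $E[P\mid x^1,\dots,x^r]$ against

$$\prod_{j\in T}(\nu_1-\nu_0)\times\prod_{j\notin T}\nu_0.$$

In particular, $d_{\{j\}}(P)=\mu_j(P)-\mu_0(P)$.

**LEMMA 3.6** *Put $s_0=C_1r(\tau t/k)^2$, with $C_1$ a sufficiently large constant. If $P$ has degree at most $t$ and $|T|>s_0$, then*
$$|d_T(P)|\le\left(\frac\epsilon{2m}\right)^{|T|}\|P\|.$$

**Proof:** Assume $\|P\|\le1$ and put $s=|T|$. Condition on the sets that vote for rivals outside $T$. This leaves $R_g\ge2r\ell+2s\ell$ members in pool $g$.

Let $f(x)$ be the conditional mean of $P$ given the counts $x=(x^j_g)_{j\in T,\,g\le G}$. It is defined for all nonnegative integer counts with $\sum_jx^j_g\le R_g$. On this set it has a Newton expansion

$$f(x)=\sum_\beta a_\beta\,x^{\underline\beta},$$

where $\beta$ runs over the same set and $x^{\underline\beta}$ is the product of the falling factorials $(x^j_g)^{\underline{\beta^j_g}}$.

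To bound the coefficients, let each remaining member of pool $g$ independently vote for $j\in T$ with probability $p^j_g/s$, and by default otherwise. By the factorial moments of the multinomial distribution, the mean of $P$ is

$$\Phi(p)=\sum_\beta a_\beta\,s^{-|\beta|}\Big(\prod_gR_g^{\underline{\beta_g}}\Big)p^\beta,\qquad\beta_g=\sum_j\beta^j_g.$$

This polynomial has degree at most $t$ and is bounded by one on $[0,1]^{sG}$. Let $\Phi_n$ be its homogeneous part of degree $n\ge1$. We bound the coefficients of $\Phi_n$ in three steps.

1. Applying (M1) to $z\mapsto\Phi(zp)$ gives $|\Phi_n|\le M_n:=(et/n)^{2n}$ on $[0,1]^{sG}$.
2. For $p\in[-1,1]^{sG}$, the coefficient of $z^n$ in $\Phi_n((\mathbf1+zp)/2)$ is $2^{-n}\Phi_n(p)$. So (M2) gives $|\Phi_n(p)|\le4^nM_n$.
3. Substitute $p^j_g=\cos\phi^j_g$. For $|\beta|=n$, the Fourier coefficient of $\Phi_n$ at frequency $\beta$ is $2^{-n}$ times the coefficient of $p^\beta$. So the latter has absolute value at most $8^nM_n$.

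Only $\beta$ with all entries at most $2\ell$ contribute to $d_T(P)$. For these, each factor of $R_g^{\underline{\beta_g}}$ is at least $2r\ell$. Since $\nu_0$ and $\nu_1$ agree up to degree $D$, a contributing $\beta$ also has $\sum_g\beta^j_g>D$ for every $j\in T$. Thus $n=|\beta|>sD$, and for counts at most $2\ell$,

$$|a_\beta x^{\underline\beta}|\le\left(\frac{8s}r\right)^n\left(\frac{et}n\right)^{2n}\le(\gamma/2)^n,\qquad\gamma=\frac{16e^2t^2}{rsD^2}.$$

At most $2^{n+sG-1}$ indices have $|\beta|=n$, and the signed measure has norm at most $2^s$. If $\gamma\le1/2$, summing over $n>sD$ and averaging over the conditioning gives

$$|d_T(P)|\le(2^{G+1}\gamma^D)^s.$$

Finally, $D\ge ck/(r\tau)$ and $s>s_0$ imply $\gamma\le C/C_1$. Since $D\ge c(G+\log m)$, a large $C_1$ ensures both $\gamma\le1/2$ and $2^{G+1}\gamma^D\le\epsilon/(2m)$. □

**THEOREM 2** *For each $0<\epsilon<1$ there are $c,C>0$ with the following property. Let $m\ge3$, $k\ge C\tau m\log m$ and*
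$$t\le\frac{ck}{\tau m^{1/4}}.$$
*For every $0<a<1$ there are two $t$-equivalent democratic ensembles, with accuracies $A$ and $A'$, such that*
$$\bar A=a,\qquad A-A'\ge(1-\epsilon)\Delta(a).\tag{8}$$
*For $\tau=1$ the weights are within a factor $1+\epsilon$ of each other. For $\tau=\log m$ they are uniform.*

**Proof:** It suffices to obtain $1-11\epsilon$ in (8) for $\epsilon\le1/8$, and then rescale $\epsilon$. Use the construction with $\alpha$ as in Lemma 3.4, and let the true class be 0. For $c$ small, $4s_0^2\le\epsilon r$.

Let $P$ have degree at most $t$ and $\|P\|\le1$. We apply Markov's inequality as in [11]. The polynomial

$$\varphi(z)=\sum_Tz^{|T|}d_T(P)$$

is the mean of $P$ when the $x^j$ are drawn independently from $(1-z)\nu_0+z\nu_1$. So $|\varphi|\le1$ on $[0,1]$. Lemma 3.6 gives $\sum_{|T|>s_0}|d_T(P)|\le\epsilon$. Removing these terms leaves a polynomial of degree at most $s_0$, bounded by 2. By (M1),

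$$\Big|\sum_{j=1}^r\big(\mu_j(P)-\mu_0(P)\big)\Big|=|\varphi'(0)|\le4s_0^2+\epsilon\le2\epsilon r.$$

Apply Lemma 3.3 to the two laws $\mu_0$ and $\frac1r\sum_{j=1}^r\mu_j$, with $\delta=2\epsilon$. This gives two $t$-equivalent ensembles supported on $\Omega$. By (7), class 0 wins strictly in the first with probability at least $1-3\epsilon$. In the second, a rival wins strictly with probability at least $1-4\epsilon$. Now use (6) and Lemma 3.4. □

Both ensembles obey (1), so one nearly attains each of Bouckaert's bounds. A random relabeling makes the class uniform. With uniform weights, a random permutation of the members also gives every member accuracy $a$.

**CONSEQUENCE 3.1** *Let $m\ge3$, $k\ge Cm\log m$, $1\le t\le ck$ and $0<a<1$. Over pairs of $t$-equivalent balanced democratic ensembles with mean accuracy $a$,*
$$\sup(A-A')=\Theta\big(\min\{ma,\ 1-a,\ (k/t)^4a\}\big).$$
*All constants are absolute.*

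**Proof:** The upper bound follows from (1) and Theorem 1. For the lower bound, apply Theorem 2 with $\epsilon=1/2$ and $\tau=1$ to $m'=\min\{m,\lfloor(c'k/t)^4\rfloor\}$ of the classes, where $c'$ is the constant of that theorem. For $c$ small, $m'\ge3$. □

For uniform weights and $k\ge Cm\log^2m$, the same argument gives the lower bound with $k/t$ replaced by $(k/t)/\log(k/t)$.

### 3.3 Democratic voting with arbitrary weights

Theorem 1 needs some restriction on the weights.

**THEOREM 3** *For each $0<\epsilon<1$ there are $c,C>0$ such that, if $m\ge3$, $k\ge\max\{2m,C\}$ and $t\le ck$, then for every $0<a<1$ two $t$-equivalent democratic ensembles with unrestricted weights satisfy (8).*

**Proof:** Rescale $\epsilon$ and choose $\alpha$ as before. For each class, take one member that always votes for it. Give the members for classes 0 and 1 weight $(1+\epsilon)\alpha$ each, and divide the rest of a unit weight equally among the other $m-2$. Their weights are positive and strictly smaller.

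On the remaining $k-m$ members, use the pair from the proof of Theorem 2, before mixing, for three classes and parameter $1/2-\epsilon$. Its only rival is class 1. Give these members a sufficiently small total weight. They then decide between classes 0 and 1, no other class can win, and the mean accuracy is within $2\epsilon\alpha$ of $\alpha$. Apply Lemma 3.4. □

### 3.4 Probabilistic voting

Here we use additive secret sharing over the integers, made exact by Lemma 3.3.

**LEMMA 3.7** *Let $\pi$ be a positive probability vector on $Y$, and let $\delta>0$. There are laws $\mu_j^*$ $(j\in Y)$ for $k$ probabilistic votes, with the same marginals on any $k-1$ members, such that all votes are within $\delta$ of $\pi$ in each entry. If $\pi_j$ is maximal, then $j$ wins the uniform vote with probability at least $1-\delta$ under $\mu_j^*$.*

**Proof:** Under $\mu_j$, draw $\xi_1,\dots,\xi_{k-1}$ independently and uniformly from $\{1,\dots,M\}^Y$, and put $\xi_k=e_j-\sum_{i<k}\xi_i$, where $e_j$ is a unit vector. All these laws live on one finite product set.

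Changing $j$ changes the law of any $k-1$ coordinates by at most $4/M$ in norm. Indeed, there is no change if $\xi_k$ is omitted, and otherwise the change can be absorbed by shifting two entries of the omitted coordinate.

Let $P$ have degree at most $k-1$, and fix a point $o$ of the product set. Then

$$\sum_{U\subseteq\{1,\dots,k\}}(-1)^{|U|}P(\xi_U,o_{U^c})=0.$$

So $P$ is a signed sum of fewer than $2^k$ functions, each bounded by $\|P\|$ and depending on at most $k-1$ coordinates. Hence $|\mu_j(P)-\mu_{j'}(P)|\le2^{k+2}\|P\|/M$.

Take $M$ large and apply Lemma 3.3. Let member $i$ output $\pi+\gamma\tilde\xi_i$, where $\tilde\xi_i$ is $\xi_i$ with its mean entry subtracted and $\gamma>0$ is sufficiently small. Under $\mu_j$ the outputs sum to $k\pi+\gamma(e_j-\mathbf1/m)$, so $j$ wins if $\pi_j$ is maximal. □

**THEOREM 4** *For all $m\ge3$, $k\ge2$, $0<a<1$ and $0<\epsilon<1$, two $(k-1)$-equivalent ensembles with uniform probabilistic voting satisfy (8).*

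**Proof:** Rescale $\epsilon$ and choose $\alpha$ as before. Put $\pi_0=\pi_1=\alpha$, and let the other entries be $(1-2\alpha)/(m-2)\le\alpha$. With true class 0 and $\delta$ small, Lemma 3.4 applies to $\mu_0^*$ and $\mu_1^*$. □

### 3.5 Discussion

Higher-order statistics separate the voting schemes that (1) treats alike. Take $\bar A=1/m$ and $k$ large. To determine the accuracy within a small constant, nearly equal weights require order $\Theta(k/m^{1/4})$. Arbitrary weights require order $\Theta(k)$, and probabilistic voting requires all $k$ members. In particular, no bound based on pairs, triples or any fixed number of members improves (1) in the worst case as $k$ grows.

## 4 Uninformative members

Call an ensemble *$t$-blind* if the class is uniform and the votes of any $t$ members are jointly independent of it. The members may depend on each other. Then $\bar A=1/m$, and no rule that sees only $t$ fixed members does better than guessing. The bound $A\le m\bar A$ still allows the full ensemble to be perfect.

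In the language of [2], we are asking how well an $m$-valued secret with perfect $t$-privacy can be reconstructed by a vote.

### 4.1 Democratic voting

**THEOREM 5** *Every $t$-blind democratic ensemble, with arbitrary weights, satisfies*
$$A\le C(k/t)^2\bar A,$$
*where $C$ is absolute.*

**Proof:** Fix the tie order. Write $E_j$ for expectation given $y=j$, and $E$ for unconditional expectation. They agree on functions of degree at most $t$. In particular, $n_j=E_jN_j=EN_j$ satisfies $\sum_jn_j=k$.

Put $L=\lfloor t^2/(161^2k)\rfloor$. If $L=0$, then $mA\le\sum_jn_j=k\le161^2(k/t)^2$. So assume $L\ge1$.

Choose a random set $B$ by including each class independently with probability $\rho=L/(4k)$. Let $g_{j,B}$ indicate that $j\in B$, $N_j\ge1$, $N_B\le L$, and no class of $B$ beats $j$. For each $B$, we have $\sum_jg_{j,B}\le1$.

Suppose $j$ wins and $N_j\le L/2$. The mean of $N_{B\setminus\{j\}}$ over $B$ is at most $L/4$, so $g_{j,B}=1$ with probability at least $\rho/2$. Thus, for every vote vector,

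$$I(j\text{ wins})\le\frac{2N_j}L+\frac2\rho E_B\,g_{j,B}.$$

By Lemma 3.1 and blindness,

$$E_j\,g_{j,B}\le E\,g_{j,B}+2e^{-96L}n_jI(j\in B).$$

Apply $E_j$ to the first inequality, substitute the second, and sum over $j$. This gives

$$mA\le\frac{2k}L+\frac2\rho+4ke^{-96L}\le\frac{11k}L.\qquad\square$$

**THEOREM 6** *For each $0<\epsilon<1$ there are $c,C>0$ such that, if $m\ge3$, $k\ge C\tau m\log m$ and $t\le ck/(\tau\sqrt m)$, some $t$-blind democratic ensemble has*
$$A\ge1-\epsilon-2/m.$$
*The weights are as in Theorem 2.*

**Proof:** Use the construction of Section 3.2 with $\alpha=1/m$. For $c$ small we have $s_0<1$, so Lemma 3.6 gives

$$|\mu_j(P)-\mu_0(P)|\le\frac\epsilon{2m}\|P\|$$

for every rival $j$ and every $P$ of degree at most $t$. Apply Lemma 3.3 to $\mu_0,\dots,\mu_r$. Draw $y$ uniformly. Draw the votes from $\mu_y^*$ if $y$ is a rival, and from $\mu_0^*$ otherwise. This ensemble is $t$-blind. By (7) and $r\ge(1-2\epsilon)m-2$,

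$$A\ge\frac rm\cdot\frac{1-2\epsilon}{1+\epsilon}\ge1-5\epsilon-\frac2m.$$

Rescaling $\epsilon$ completes the proof. □

**CONSEQUENCE 4.1** *Let $m\ge3$, $k\ge Cm\log m$ and $1\le t\le ck$. Over $t$-blind democratic ensembles,*
$$\sup A/\bar A=\Theta\big(\min\{m,(k/t)^2\}\big),$$
*with absolute constants. This holds both for arbitrary and for balanced weights.*

**Proof:** The upper bound follows from Theorem 5 and $A\le1$. For the lower bound, apply Theorem 6 with $\epsilon=1/6$ and $\tau=1$ to $m'=\min\{m,\lfloor(c'k/t)^2\rfloor\}\ge3$ classes, where $c'$ is the constant of that theorem. For the other classes, reuse any one of the conditional laws of the votes. The result is $t$-blind and has $A\ge m'/(6m)$. □

Again, for uniform weights and $k\ge Cm\log^2m$, the lower bound holds with $(k/t)/\log(k/t)$ in place of $k/t$.

### 4.2 Probabilistic voting

**THEOREM 7** *For all $m\ge3$, $k\ge2$ and $\epsilon>0$, some $(k-1)$-blind ensemble with uniform probabilistic voting has $A\ge1-\epsilon$.*

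**Proof:** Take $\pi$ uniform and $\delta=\epsilon$ in Lemma 3.7. Draw $y$ uniformly and the votes from $\mu_y^*$. □

## 5 Conclusion

Exact statistics of order $t$ replace the factor $m$ in the width of Bouckaert's interval by $\min\{m,(k/t)^4\}$ under balanced democratic voting. For blind democratic ensembles with any weights, the factor in the upper bound becomes $\min\{m,(k/t)^2\}$. Both are optimal up to constants when $m\ge3$, $k\ge Cm\log m$ and $t\le ck$. Probabilistic voting admits neither improvement.

These are worst-case results with large constants. The upper bounds use exact statistics, and we make no claim about estimating them from a sample. Two questions remain open here: whether the logarithmic loss for exactly uniform weights is necessary, and what the sharp bounds are with fewer than $Cm\log m$ members.
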